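\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{A.\arabic{asm}}
\newtheorem*{asmstar}{Assumption A.1*}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{\large\textsc{A Short Proof of the Oracle Inequality\\ for Least Squares with Strongly Mixing Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brownlees and Gu\dh mundsson proved that least squares with $p$ predictors and $T$ observations has excess risk of order $p\log(T)/T$ when the data are strongly mixing, heavy-tailed and heterogeneous.
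This paper gives a short proof of their theorem.
It needs no covering argument, no coupling and no concentration inequality.
Apart from elementary facts, it quotes only Davydov's covariance inequality.
The proof also gives more: the distributional assumption on the predictors is dropped, $p$ may be as large as $T$ up to logarithmic factors, and at any fixed confidence level the rate is $p/T$.
\end{abstract}

\section{Introduction}

Consider a sample $\{(Y_t,\bm X_t')'\}_{t=1}^T$ of dependent observations, with $Y_t\in\mathbb R$ and $\bm X_t\in\mathbb R^p$.
Every $\bm\theta\in\mathbb R^p$ gives a forecast $f_{\bm\theta\,t}=\bm\theta'\bm X_t$ of $Y_t$, and no model linking $Y_t$ to $\bm X_t$ is assumed.
The empirical risk and the risk of $\bm\theta$ are
\[
 R_T(\bm\theta)=\frac1T\sum_{t=1}^T(Y_t-f_{\bm\theta\,t})^2
 \qquad\text{and}\qquad
 R(\bm\theta)=\E R_T(\bm\theta)~.
\]
An empirical risk minimizer (ERM), or least squares estimator, is any
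\begin{equation}\label{eqn:erm}
 \hat{\bm\theta}\in\arg\min_{\bm\theta\in\mathbb R^p}R_T(\bm\theta)~.
\end{equation}
It is judged by the random variable $R(\hat{\bm\theta})$, which is its risk on an independent copy of the sample.

The main theorem of \citet{BG}, henceforth BG, is an oracle inequality.
It says that for $\alpha$-mixing, heavy-tailed and heterogeneous data, with high probability,
\[
 R(\hat{\bm\theta})\le\inf_{\bm\theta\in\mathbb R^p}R(\bm\theta)+K\,\frac{p\log(T)}{T}
\]
for an explicit constant $K$.
The contribution of this paper is a simpler proof of that theorem, including its constant and its probability bound.

The hard step is to bound from below the smallest eigenvalue of $\sum_t\bm X_t\bm X_t'$.
This is a statement about all directions in $\mathbb R^p$ at once, whereas $\alpha$-mixing only controls covariances of scalars.
We bridge the gap by following one scalar, $\tr e^{-\mathbf A}$, as rescaled observations are added to a matrix $\mathbf A$.
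Adding a term $\mathbf H$ lowers this quantity by at least $\frac14\tr(e^{-\mathbf A}\mathbf H)$.
The latter trace is a sum of $p^2$ products of a bounded function of the past and a bounded function of the new observation.
If the two are $m$ periods apart, treating them as independent therefore costs only a multiple of $p^2\alpha(m)$.

We make three remarks on this approach.
First, it removes most of the original argument.
For the eigenvalue bound, BG cover an ellipsoid by small balls, enclose the oscillation of an indicator function between two cones, bound the probability of the enclosed region in spherical coordinates, and apply the Bernstein-type inequality of \citet{Liebscher}.
For the gradient of the empirical risk they use that inequality again, together with a truncation and a union bound over coordinates.
Here the first argument becomes a linear recursion, and the second a telescoping sum.

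Second, the hypotheses that served those steps disappear with them.
The predictors need not be dominated by a spherical law.
Moreover $p$ may grow like $T^{r_p}$ for every $r_p<1$, whatever the moment and mixing exponents, so the trade-off between these three exponents imposed in BG is unnecessary.

Third, the devices we use have a history.
Splitting the least squares error into a Gram matrix and a gradient is classical; see \citet{Oliveira} for a finite-sample treatment.
The recursion for the trace exponential is due to \citet{AW} in the independent case.
They derive it from the Golden--Thompson inequality.
We need only a weak form of that inequality, which we prove by the method of the generalized Klein inequality \citep{Petz}, a method used for matrix concentration by \citet{Mackey}.
Dividing a sample into arithmetic progressions appears in \citet{Hoeffding}, and iterating a covariance inequality in \citet{VR}.
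Our bound on the gradient is of a known type \citep{Yokoyama}, and its proof is a shortened form of the telescoping argument of \citet{Rio} and \citet{DD}; see also \citet{DM}.
What this paper adds is the observation that the Ahlswede--Winter recursion passes to $\alpha$-mixing data entry by entry, and that the small-ball condition supplies the only bound on the mean that the recursion needs.

Two lines of earlier work are closest to ours.
The first concerns misspecified regression with dependent data.
Like BG, \citet{Roy} adapt the small-ball method of \citet{Mendelson} and \citet{LM}.
\citet{Ziemann} start from the same decomposition as we do and obtain a sharper variance term.
Both papers assume $\beta$-mixing, which is stronger than $\alpha$-mixing, so neither contains the theorem of BG.
The second concerns concentration of dependent random matrices.
It includes \citet{CC} and \citet{BMY} for $\beta$-mixing and \citet{HL} for $\tau$-mixing, all of which rest on coupling.
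\citet{BGW} apply such an inequality to principal component regression, and assume $\beta$-mixing in order to do so.

Section~\ref{sec:asm} sets out notation and assumptions.
Sections~\ref{sec:hetero} and~\ref{sec:homo} treat heterogeneous and stationary data respectively.
Section~\ref{sec:ext} records two by-products, and Section~\ref{sec:end} concludes.
The two appendices give the proofs in full.

\section{Notation, Preliminaries and Assumptions}\label{sec:asm}

We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_{L_r}$ for the $L_r$ norm of a random variable.
For symmetric matrices, $\mathbf M\succeq\mathbf N$ means that $\mathbf M-\mathbf N$ is positive semi-definite.
Recall that $\tr(\mathbf M\mathbf N)\ge0$ when $\mathbf M,\mathbf N\succeq\mathbf 0$.
We put
\[
 \bm\Sigma_t=\E(\bm X_t\bm X_t')~,\qquad \widehat{\bm\Sigma}=\frac1T\sum_{t=1}^T\bm X_t\bm X_t'~.
\]
The dimension $p\ge1$ and the law of the data may change with $T$, but the constants in the assumptions may not.

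The algebra of least squares is summarized in the following lemma.

\begin{lemma}\label{lemma:ls}
Let all $Y_t$ and $\bm X_t$ be square integrable. Then $R$ has a minimizer $\bm\theta^*$. With
\[
 e_t=Y_t-f_{\bm\theta^*\,t}\qquad\text{and}\qquad \bm g=\frac1T\sum_{t=1}^Te_t\bm X_t~,
\]
we have
(i) $\E\bm g=\bm0$;
(ii) $R(\bm\theta)-R(\bm\theta^*)=(\bm\theta-\bm\theta^*)'(\E\widehat{\bm\Sigma})(\bm\theta-\bm\theta^*)$ for all $\bm\theta$; and
(iii) $\widehat{\bm\Sigma}(\hat{\bm\theta}-\bm\theta^*)=\bm g$.
\end{lemma}

Each of the next five assumptions is implied by the hypotheses of BG's main theorem.

\begin{asm}[Moments]\label{asm:moments}
All $Y_t$ and $\bm X_t$ are square integrable, and there are $K_m\ge1$ and $r_m>2$ such that $\|e_tX_{i\,t}\|_{L_{r_m}}\le K_m$ for all $i$ and $t$.
\end{asm}

BG place the same $L_{r_m}$ bound on $Y_t$ and $X_{i\,t}$ as well.

\begin{asm}[Dependence]\label{asm:mixing}
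Let $\mathcal F_{-\infty}^s$ and $\mathcal F_s^\infty$ be generated by the observations dated $t\le s$ and $t\ge s$. There are $K_\alpha,r_\alpha>0$ such that, for all $l\ge0$,
\[
 \alpha(l):=\sup_s\ \sup_{A\in\mathcal F_{-\infty}^s,\,B\in\mathcal F_{s+l}^\infty}|\PP(A\cap B)-\PP(A)\PP(B)|\le\exp(-K_\alpha l^{r_\alpha})~.
\]
\end{asm}

The case $l=0$ is no restriction.
Mixing is used only through the inequality of \citet{Davydov}; see \citet[Appendix III]{HH}.
It states that if $\xi$ is $\mathcal F_{-\infty}^s$-measurable, $\eta$ is $\mathcal F_{s+l}^\infty$-measurable, $l\ge0$, and $r_1,r_2\in(1,\infty]$ satisfy $1/r_1+1/r_2<1$, then
\begin{equation}\label{eqn:davydov}
 |\operatorname{Cov}(\xi,\eta)|\le8\,\alpha(l)^{1-1/r_1-1/r_2}\,\|\xi\|_{L_{r_1}}\|\eta\|_{L_{r_2}}~.
\end{equation}

\begin{asm}[Number of Predictors]\label{asm:p}
As $T\to\infty$, $\ p\,(\log T)^{1+1/r_\alpha}/T\to0$.
\end{asm}

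This holds for $p=\lfloor K_pT^{r_p}\rfloor$ whenever $r_p<1$. BG require $r_p<\frac{r_\alpha}{r_\alpha+1}\wedge\frac{r_m-2}2$.

\begin{asm}[Eigenvalues]\label{asm:eigen}
There are $0<\underline\lambda\le\overline\lambda<\infty$ such that $\underline\lambda\mathbf I\preceq\bm\Sigma_t\preceq\overline\lambda\mathbf I$ for all $t$.
\end{asm}

Following BG, we set $K_{\bm\Sigma}=\overline\lambda/\underline\lambda\ge1$.

\begin{asm}[Small-ball]\label{asm:smallball}
There are $\kappa_1,\kappa_2>0$ such that, for all $t$ and all $\bm v\in\mathbb R^p$,
\[
 \PP\left(|\bm v'\bm X_t|\ge\kappa_1\|\bm v'\bm X_t\|_{L_2}\right)\ge\kappa_2~.
\]
\end{asm}

This is BG's sixth assumption.
Their fifth, which we call spherical domination, asks that the law of $\bm\Sigma_t^{-1/2}\bm X_t$ be at most a constant times a spherical law that has a density and bounded marginal densities.
We do not use it.

\section{Dependent Heterogeneously Distributed Observations}\label{sec:hetero}

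Fix any $q\in(2,r_m)$ and let $\gamma=2/q-2/r_m>0$.
The effect of moments and dependence on the tail of the excess risk is measured by the finite constant
\[
 K_q=64\,q^2K_m^2\sum_{l=0}^\infty\exp(-\gamma K_\alpha l^{r_\alpha})~.
\]

\begin{thm}\label{thm:main}
Under \ref{asm:moments}--\ref{asm:smallball} there is a $T_0$ such that, for every $T\ge T_0$ and every $x>0$, the ERM in \eqref{eqn:erm} obeys
\begin{equation}\label{eqn:main}
 R(\hat{\bm\theta})\le R(\bm\theta^*)+\frac{K_{\bm\Sigma}}{\underline\lambda}\left(\frac{48}{\kappa_1^2\kappa_2}\right)^2\frac{p\,x}{T}
\end{equation}
with probability at least $1-(K_q/x)^{q/2}-2/T$.
\end{thm}

For fixed $x$ the rate is $p/T$, the optimal rate of linear aggregation \citep{Tsybakov}.
We now compare this with the statement we set out to prove.

\begin{thm*}[BG, Theorem 1]
Assume \ref{asm:moments}, \ref{asm:mixing}, \ref{asm:eigen}, \ref{asm:smallball} and spherical domination.
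Assume also that $\|Y_t\|_{L_{r_m}}$ and $\|X_{i\,t}\|_{L_{r_m}}$ are at most $K_m$, and that $p=\lfloor K_pT^{r_p}\rfloor$ with $K_p>0$ and $0\le r_p<\frac{r_\alpha}{r_\alpha+1}\wedge\frac{r_m-2}2$.
Put
\[
 K_{\sigma^2}=K_m^2\Big(1+128\frac{r_m}{r_m-2}\sum_{l=1}^\infty\alpha(l)^{1-2/r_m}\Big)~.
\]
Then for all large $T$,
\begin{equation}\label{eqn:bg}
 R(\hat{\bm\theta})\le R(\bm\theta^*)+K_{\sigma^2}\frac{K_{\bm\Sigma}^3}{\underline\lambda}\left(\frac{48}{\kappa_1^2\kappa_2}\right)^2\frac{p\log(T)}{T}
\end{equation}
with probability at least $1-3K_p(2K_m)^{r_m}/(K_{\sigma^2}^{1/2}\log T)-o(1/\log T)$.
\end{thm*}

This follows from Theorem~\ref{thm:main} with $x=\log T$.
Indeed, \ref{asm:p} holds because $r_p<1$.
Inequality \eqref{eqn:main} implies \eqref{eqn:bg} because $K_{\sigma^2}K_{\bm\Sigma}^2\ge1$.
Finally, the failure probability $(K_q/\log T)^{q/2}+2/T$ is itself $o(1/\log T)$ because $q>2$.

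The plan of the proof can be read off Lemma~\ref{lemma:ls}(iii): the error $\hat{\bm\theta}-\bm\theta^*$ is small as soon as $\widehat{\bm\Sigma}$ is bounded below and $\bm g$ is small.
Each of these facts gets one proposition.

\begin{prop}\label{prop:gram}
Under \ref{asm:mixing}--\ref{asm:smallball}, for all large $T$, with probability at least $1-2/T$,
\[
 \widehat{\bm\Sigma}\succeq\frac{\kappa_1^2\kappa_2\underline\lambda}{48}\,\mathbf I~.
\]
\end{prop}

\begin{prop}\label{prop:score}
Under \ref{asm:moments} and \ref{asm:mixing}, $\ \E\|\bm g\|_2^q\le(K_q\,p/T)^{q/2}$ for all $T$.
\end{prop}

Proposition~\ref{prop:gram} is obtained by running the recursion described in the introduction along arithmetic progressions, each with a number of terms of order $p\log T$.
Proposition~\ref{prop:score} mimics the usual variance calculation: the $q$-th moment of a sum is bounded by a double sum of covariances.

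\section{Dependent Identically Distributed Observations}\label{sec:homo}

When the covariance matrix does not change with $t$, a change of coordinates removes it from the bound.

\begin{asm}[Stationarity]\label{asm:stat}
The observations form a stationary sequence.
\end{asm}

Write $\bm\Sigma=\bm\Sigma_t$ and $\bm Z_t=\bm\Sigma^{-1/2}\bm X_t$, where $\bm\Sigma^{-1/2}$ is the Moore--Penrose inverse of $\bm\Sigma^{1/2}$.
The matrix $\bm\Sigma$ may be singular.

\begin{asmstar}[Moments]
The variables $Y_t$ and $\bm X_t$ are square integrable, and there are $K_m\ge1$ and $r_m>2$ such that $\|e_tZ_{i\,t}\|_{L_{r_m}}\le K_m$ for all $i$.
\end{asmstar}

\begin{thm}\label{thm:stat}
Under A.1*, \ref{asm:mixing}, \ref{asm:p}, \ref{asm:smallball} and \ref{asm:stat} there is a $T_0$ such that, for every $T\ge T_0$ and every $x>0$,
\[
 R(\hat{\bm\theta})\le R(\bm\theta^*)+\left(\frac{48}{\kappa_1^2\kappa_2}\right)^2\frac{p\,x}{T}
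\]
with probability at least $1-(K_q/x)^{q/2}-2/T$.
\end{thm}

Theorem 2 of BG asserts this inequality under stronger hypotheses, with $x=K'_{\sigma^2}\log T$ for a constant $K'_{\sigma^2}\ge1$ and with a failure probability of order $1/\log T$.
It follows from Theorem~\ref{thm:stat} as before.

\section{Additional Results}\label{sec:ext}

\paragraph{Polynomial Mixing.}
The proofs use \ref{asm:mixing} and \ref{asm:p} for two purposes only.
The series $\sum_l\alpha(l)^\gamma$ must be bounded, and a spacing $m$ of order $T/(p\log T)$ must tend to infinity and eventually satisfy $\alpha(m)\le T^{-7}$.
Both requirements are met if $p\le K_pT^{r_p}$ with $r_p<1$ and $\alpha(l)\le Kl^{-\rho}$ for $l\ge1$, where $\rho>\max\{1/\gamma,\,7/(1-r_p)\}$.
Theorems~\ref{thm:main} and~\ref{thm:stat} then hold with the series in $K_q$ replaced by $1+K^\gamma\sum_{l\ge1}l^{-\rho\gamma}$.

\paragraph{Bounded Dictionaries.}
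The small-ball condition serves only to prove \eqref{eqn:mean} below.
Suppose instead that $\|\bm X_t\|_2^2\le Cp$ almost surely for a constant $C$, as is common in series regression.
Then \eqref{eqn:mean} follows from \ref{asm:eigen} alone, with $b=Cp$ and $\mu=2\underline\lambda$.
In this case Theorem~\ref{thm:main} holds without \ref{asm:smallball}, with $2$ in place of $\kappa_1^2\kappa_2$.

\section{Conclusion}\label{sec:end}

The oracle inequality of Brownlees and Gu\dh mundsson follows from the normal equations and two applications of Davydov's inequality, one to a trace and one to a telescoping sum.
The shorter argument needs fewer assumptions and yields a smaller bound.
Their extension to out-of-sample risk, which takes the stationary theorem as an input, has not been revisited here.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lemma:ls}]
The function $R$ is a nonnegative quadratic polynomial, so it attains its infimum at some $\bm\theta^*$. Expanding the square gives
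\[
 R_T(\bm\theta)=R_T(\bm\theta^*)-2\bm g'(\bm\theta-\bm\theta^*)+(\bm\theta-\bm\theta^*)'\widehat{\bm\Sigma}(\bm\theta-\bm\theta^*)~.
\]
The first order condition at $\hat{\bm\theta}$ is (iii).
After taking expectations, the first order condition at $\bm\theta^*$ is (i), and what remains of the identity is (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On the event of Proposition~\ref{prop:gram}, parts (ii) and (iii) of Lemma~\ref{lemma:ls} give
\begin{equation}\label{eqn:excess}
 R(\hat{\bm\theta})-R(\bm\theta^*)\le\overline\lambda\,\|\widehat{\bm\Sigma}^{-1}\bm g\|_2^2
 \le\frac{K_{\bm\Sigma}}{\underline\lambda}\left(\frac{48}{\kappa_1^2\kappa_2}\right)^2\|\bm g\|_2^2~.
\end{equation}
By Proposition~\ref{prop:score} and Markov's inequality, $\PP(\|\bm g\|_2^2>px/T)\le(K_q/x)^{q/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gram}]
\textbf{1.} Put $\mu=\kappa_1^2\kappa_2\underline\lambda$, $b=2\overline\lambda p/\kappa_2$ and
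\[
 \mathbf H_t=b^{-1}\bm X_t\bm X_t'\,\mathbf 1_{\{\|\bm X_t\|_2^2\le b\}}~,\qquad\text{so that}\quad\mathbf 0\preceq\mathbf H_t\preceq\mathbf I~.
\]
For a unit vector $\bm v$, the event $(\bm v'\bm X_t)^2\ge\kappa_1^2\underline\lambda$ has probability at least $\kappa_2$ by \ref{asm:eigen} and \ref{asm:smallball}.
The event $\|\bm X_t\|_2^2>b$ has probability at most $\tr(\bm\Sigma_t)/b\le\kappa_2/2$.
Thus $\bm v'\mathbf H_t\bm v\ge\kappa_1^2\underline\lambda/b$ with probability at least $\kappa_2/2$, and so
\begin{equation}\label{eqn:mean}
 \E\mathbf H_t\succeq\frac{\mu}{2b}\,\mathbf I~.
\end{equation}

\textbf{2.} Let $n=\lceil32(b/\mu)\log T\rceil$ and $m=\lfloor T/n\rfloor$.
Since $b/\mu$ is a constant multiple of $p$, \ref{asm:p} gives $m^{r_\alpha}/\log T\to\infty$ and $bm\log(T)/T\to\mu/32$.
Hence, by \ref{asm:mixing}, for all large $T$,
\[
 p\le T~,\qquad n\le T~,\qquad\alpha(m)\le T^{-7}~,\qquad bm\log(T)/T\ge\mu/48~.
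\]
Split $\{1,\ldots,mn\}$ into its $m$ residue classes modulo $m$, and let $t_1<\dots<t_n$ be one of them. Define
\[
 \mathbf A_k=\mathbf H_{t_1}+\dots+\mathbf H_{t_k}\qquad\text{and}\qquad\phi_k=\E\tr e^{-\mathbf A_k}~,
\]
with $\mathbf A_0=\mathbf 0$ and $\phi_0=p$.
All entries of $e^{-\mathbf A_{k-1}}$ and $\mathbf H_{t_k}$ lie in $[-1,1]$, and $\mathbf A_{k-1}$ is $\mathcal F_{-\infty}^{t_k-m}$-measurable.
Apply \eqref{eqn:davydov} with $r_1=r_2=\infty$ to each of the $p^2$ products in the trace below, and then use \eqref{eqn:mean}:
\[
 \E\tr(e^{-\mathbf A_{k-1}}\mathbf H_{t_k})
 \ge\tr\big(\E e^{-\mathbf A_{k-1}}\;\E\mathbf H_{t_k}\big)-8p^2\alpha(m)
 \ge\frac\mu{2b}\,\phi_{k-1}-8T^{-5}~.
\]
Lemma~\ref{lemma:trace} says that $\tr e^{-\mathbf A_k}\le\tr e^{-\mathbf A_{k-1}}-\frac14\tr(e^{-\mathbf A_{k-1}}\mathbf H_{t_k})$.
Taking expectations and using $1-y\le e^{-y}$, we get $\phi_k\le e^{-\mu/(8b)}\phi_{k-1}+2T^{-5}$. Therefore
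\[
 \phi_n\le p\,e^{-n\mu/(8b)}+2nT^{-5}\le T^{-3}+2T^{-4}\le2T^{-3}~.
\]

\textbf{3.} If $\mathbf A_n$ has an eigenvalue below $\log T$, then $\tr e^{-\mathbf A_n}>1/T$.
By Markov's inequality this has probability at most $2T^{-2}$.
So with probability at least $1-2/T$ we have $\mathbf A_n\succeq\log(T)\,\mathbf I$ for all $m\le T$ classes, and then
\[
 \widehat{\bm\Sigma}\succeq\frac bT\sum_{t=1}^{mn}\mathbf H_t\succeq\frac{bm\log T}{T}\,\mathbf I\succeq\frac\mu{48}\,\mathbf I~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:score}]
Fix a coordinate $i$ and let $U_t=e_tX_{i\,t}-\E(e_tX_{i\,t})$, so that $\|U_t\|_{L_{r_m}}\le2K_m$.
Put $S_0=0$, $S_t=U_1+\dots+U_t$ and $M=\max_{t\le T}\|S_t\|_{L_q}<\infty$.
By Lemma~\ref{lemma:ls}(i), $g_i=S_T/T$.

Let $\psi(y)=|y|^{q-2}y$ and $D_s=\psi(S_s)-\psi(S_{s-1})$.
Since $|y|^q$ is convex with derivative $q\psi(y)$,
\begin{equation}\label{eqn:telescope}
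 |S_t|^q-|S_{t-1}|^q\le q\,\psi(S_t)\,U_t=q\sum_{s=1}^tD_sU_t~.
\end{equation}
The mean value theorem gives $|D_s|\le q\,(|S_{s-1}|^{q-2}+|S_s|^{q-2})\,|U_s|$.
By H\"older's inequality with $1/r=(q-2)/q+1/r_m$, it follows that $\|D_s\|_{L_r}\le4qK_mM^{q-2}$.
Now $D_s$ is $\mathcal F_{-\infty}^s$-measurable, $U_t$ is centered, and $1-1/r-1/r_m=\gamma$.
Hence \eqref{eqn:davydov} yields
\[
 \E(D_sU_t)\le64\,qK_m^2M^{q-2}\,\alpha(t-s)^\gamma\qquad(s\le t)~.
\]
By \ref{asm:mixing}, the right side of \eqref{eqn:telescope} therefore has expectation at most $K_qM^{q-2}$.
Summing over $t$ up to the index that attains $M$ gives $M^q\le K_qTM^{q-2}$, that is, $M^2\le K_qT$.
Thus $\|g_i^2\|_{L_{q/2}}\le K_q/T$ for every $i$, and the triangle inequality in $L_{q/2}$ applied to $\|\bm g\|_2^2=\sum_ig_i^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Let $d\le p$ be the rank of $\bm\Sigma$. If $d=0$ then $R$ is constant, so assume $d\ge1$.
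Let the columns of the $p\times d$ matrix $\mathbf O$ be an orthonormal basis of the range of $\bm\Sigma$, and put $\bm W_t=\mathbf O'\bm Z_t$.
Then $\E(\bm W_t\bm W_t')=\mathbf I_d$ and $\bm X_t=\bm\Sigma^{1/2}\mathbf O\bm W_t$ almost surely.
The predictors $\bm X_t$, $\bm Z_t$ and $\bm W_t$ are thus linear functions of one another.
They generate the same forecasts, and hence the same errors $e_t$ and the same excess risk of the ERM.

The predictors $\bm W_t$ satisfy \ref{asm:mixing}--\ref{asm:smallball} with $\underline\lambda=\overline\lambda=1$.
Let $\bm g_Z=T^{-1}\sum_te_t\bm Z_t$.
For large $T$, Proposition~\ref{prop:gram} and \eqref{eqn:excess}, applied to $\bm W_t$, show that with probability at least $1-2/T$,
\[
 R(\hat{\bm\theta})-R(\bm\theta^*)\le\left(\frac{48}{\kappa_1^2\kappa_2}\right)^2\|\mathbf O'\bm g_Z\|_2^2\le\left(\frac{48}{\kappa_1^2\kappa_2}\right)^2\|\bm g_Z\|_2^2~.
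\]
The predictors $\bm Z_t$ satisfy \ref{asm:moments} and \ref{asm:mixing}, so Proposition~\ref{prop:score} gives $\PP(\|\bm g_Z\|_2^2>px/T)\le(K_q/x)^{q/2}$.
\end{proof}

\section{Auxiliary Results}

\setcounter{lemma}{0}
\renewcommand{\thelemma}{\thesection.\arabic{lemma}}

One deterministic fact was used above.
It is immediate from the Golden--Thompson inequality $\tr e^{-\mathbf A-\mathbf H}\le\tr(e^{-\mathbf A}e^{-\mathbf H})$, but the spectral theorem is enough to prove it.

\begin{lemma}\label{lemma:trace}
If $\mathbf A$ is symmetric and $\mathbf 0\preceq\mathbf H\preceq\mathbf I$, then
$\tr e^{-\mathbf A-\mathbf H}\le\tr e^{-\mathbf A}-\frac14\tr(e^{-\mathbf A}\mathbf H)$.
\end{lemma}

\begin{proof}
For all real $y$ we have $\tanh y\ge y-y^2$.
Indeed, $\tanh y\ge y$ when $y\le0$, while for $y\ge0$ the bound $e^{2y}\ge1+2y$ gives $\tanh y\ge y/(1+y)\ge y-y^2$.
With $y=(c-a)/2$ this reads
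\begin{equation}\label{eqn:scalar}
 e^{-a}-e^{-c}\ge(e^{-a}+e^{-c})\Big(\frac{c-a}2-\frac{(c-a)^2}4\Big)\qquad(a,c\in\mathbb R)~.
\end{equation}
Let $\{\bm u_i\}$ and $\{\bm w_j\}$ be orthonormal eigenbases of $\mathbf A$ and $\mathbf C=\mathbf A+\mathbf H$, with eigenvalues $a_i$ and $c_j$.
Then $(c_j-a_i)\,\bm u_i'\bm w_j=\bm u_i'\mathbf H\bm w_j$. Consequently, for $k=0,1,2$,
\[
 \sum_j(c_j-a_i)^k(\bm u_i'\bm w_j)^2=\bm u_i'\mathbf H^k\bm u_i
 \qquad\text{and}\qquad
 \sum_i(c_j-a_i)^k(\bm u_i'\bm w_j)^2=\bm w_j'\mathbf H^k\bm w_j~.
\]
Multiply \eqref{eqn:scalar} at $(a_i,c_j)$ by $(\bm u_i'\bm w_j)^2$ and sum over $i$ and $j$ to get
\[
 \tr e^{-\mathbf A}-\tr e^{-\mathbf C}\ge\tr\Big[(e^{-\mathbf A}+e^{-\mathbf C})\Big(\frac{\mathbf H}2-\frac{\mathbf H^2}4\Big)\Big]\ge\frac14\tr(e^{-\mathbf A}\mathbf H)~.
\]
The last step uses $\mathbf H/2-\mathbf H^2/4\succeq\mathbf H/4\succeq\mathbf 0$.
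\end{proof}

\begin{small}
\begin{thebibliography}{99}

\bibitem[Ahlswede and Winter(2002)]{AW}
Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. \emph{IEEE Transactions on Information Theory}, 48, 569--579.

\bibitem[Banna et al.(2016)]{BMY}
Banna, M., Merlev\`ede, F. and Youssef, P. (2016). Bernstein-type inequality for a class of dependent random matrices. \emph{Random Matrices: Theory and Applications}, 5. arXiv:1504.05834.

\bibitem[Brownlees and Gu\dh mundsson(2025)]{BG}
Brownlees, C. and Gu\dh mundsson, G. S. (2025). Performance of empirical risk minimization for linear regression with dependent data. \emph{Econometric Theory}, doi:10.1017/S0266466623000348. First posted in 2021 as arXiv:2104.12127.

\bibitem[Brownlees et al.(2026)]{BGW}
Brownlees, C., Gu\dh mundsson, G. S. and Wang, Y. (2026). Performance of empirical risk minimization for principal component regression. arXiv:2409.03606, version of July 2026.

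\bibitem[Chen and Christensen(2015)]{CC}
Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{Journal of Econometrics}, 188, 447--465.

\bibitem[Davydov(1968)]{Davydov}
Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and Its Applications}, 13, 691--696.

\bibitem[Dedecker and Doukhan(2003)]{DD}
Dedecker, J. and Doukhan, P. (2003). A new covariance inequality and applications. \emph{Stochastic Processes and their Applications}, 106, 63--80.

\bibitem[Dedecker and Merlev\`ede(2015)]{DM}
Dedecker, J. and Merlev\`ede, F. (2015). Moment bounds for dependent sequences in smooth Banach spaces. \emph{Stochastic Processes and their Applications}, 125. arXiv:1404.0563.

\bibitem[Hall and Heyde(1980)]{HH}
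Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Han and Li(2020)]{HL}
Han, F. and Li, Y. (2020). Moment bounds for large autocovariance matrices under dependence. \emph{Journal of Theoretical Probability}, 33. arXiv:1809.08760.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Lecu\'e and Mendelson(2016)]{LM}
Lecu\'e, G. and Mendelson, S. (2016). Performance of empirical risk minimization in linear aggregation. \emph{Bernoulli}, 22, 1520--1534.

\bibitem[Liebscher(1996)]{Liebscher}
Liebscher, E. (1996). Strong convergence of sums of $\alpha$-mixing random variables with applications to density estimation. \emph{Stochastic Processes and their Applications}, 65, 69--80.

\bibitem[Mackey et al.(2014)]{Mackey}
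Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. and Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. \emph{Annals of Probability}, 42, 906--945.

\bibitem[Mendelson(2015)]{Mendelson}
Mendelson, S. (2015). Learning without concentration. \emph{Journal of the ACM}, 62, Article 21.

\bibitem[Oliveira(2016)]{Oliveira}
Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166, 1175--1194.

\bibitem[Petz(1994)]{Petz}
Petz, D. (1994). A survey of certain trace inequalities. \emph{Banach Center Publications}, 30, 287--298.

\bibitem[Rio(2000)]{Rio}
Rio, E. (2000). \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer.

\bibitem[Roy et al.(2021)]{Roy}
Roy, A., Balasubramanian, K. and Erdogdu, M. A. (2021). On empirical risk minimization with dependent and heavy-tailed data. \emph{Advances in Neural Information Processing Systems}, 34.

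\bibitem[Tsybakov(2003)]{Tsybakov}
Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, 303--313. Springer.

\bibitem[Volkonskii and Rozanov(1959)]{VR}
Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I. \emph{Theory of Probability and Its Applications}, 4, 178--197.

\bibitem[Yokoyama(1980)]{Yokoyama}
Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 52, 45--57.

\bibitem[Ziemann et al.(2023)]{Ziemann}
Ziemann, I., Tu, S., Pappas, G. J. and Matni, N. (2023). The noise level in linear regression with dependent data. arXiv:2305.11165.

\end{thebibliography}
\end{small}

\end{document}
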